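\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\kap}{\kappa_{\mathcal C}}

\title{Local Power of Exact Fixed-Effect Tests\\ from the Moments of the $p$-Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flipping the signs of contrasts that remove the fixed effects gives an exact test for a regression coefficient. Halkiewicz (2026) finds the local power of this test and shows that its Pitman efficiency is the share of identifying variation that the contrasts retain. This paper gives a shorter proof. The usual arguments approximate the randomization distribution given the data, and then its critical value. We need neither approximation. The $k$th moment of the $p$-value is the probability that $k$ independent flips are all at least as extreme as the observed statistic, and Lyapunov's central limit theorem gives the limit of that probability. The moments determine the limiting power, both for full enumeration and for a number of sampled flips growing at any rate. The same argument covers asymmetric errors, heteroskedastic weighting, and designs with a few dominant contrasts.
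\end{abstract}

\section{Introduction}\label{sec:intro}

An exact test in a fixed-effect regression may use only part of the variation that identifies the coefficient, and the unused part costs power. Consider the model
\begin{equation}\label{eq:model}
Y=x\beta+D\gamma+\varepsilon ,
\end{equation}
where $x\in\R^n$ is the treatment and $D$ is the matrix of fixed-effect dummies. Let $\tx$ be the least-squares residual of $x$ on $D$, and let $V_n=\tx'\tx>0$. To test $\beta=\beta_0$, \citet{Halkiewicz2026} takes disjointly supported unit vectors $v_1,\ldots,v_C$ with $v_c'D=0$ and flips the signs of the scores $v_c'(Y-x\beta_0)$. That paper presents the procedure as a specialization of Pouliot's exact $t$-test.

Finite-sample validity (Theorem~3.3 there) is an instance of the classical guarantee for randomization tests. The theorem that the paper lists among its contributions is Theorem~3.11, on local power and Pitman efficiency. It says that in diffuse homoskedastic designs the test has a Gaussian local power curve, and that its efficiency relative to the oracle $z$-test is the limit of the \emph{capture ratio}
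\[
\kap=\frac1{V_n}\sum_{c}(v_c'x)^2 .
\]
The cycle-packing constructions of that paper aim to make this ratio large, so they rest on Theorem~3.11. It is the main result reproved here.

The original proof tracks the random critical value. It bounds the mean and variance of the conditional scale under the alternative, shows that the largest realized score is negligible, and applies a conditional central limit theorem. It then passes to conditional quantiles by P\'olya's theorem and to sampled flips by a conditional Glivenko--Cantelli argument. The shortest alternative we know in the literature is the two-flip criterion of \citet{Hoeffding1952}. That criterion avoids the conditional central limit theorem, but it too proceeds through the randomization distribution and its quantiles.

Power, however, depends only on the law of one number in $[0,1]$, the $p$-value, and the moments of that number can be written down. Let $S_0$ be the observed statistic and let $S_1,S_2,\ldots$ be its values under independent random flips. Given the data, the events $\{|S_j|\ge|S_0|\}$ are independent and each has probability $p$. Therefore
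\begin{equation}\label{eq:identity}
\E[p^k]=\Pp\big(|S_1|\ge|S_0|,\ \ldots,\ |S_k|\ge|S_0|\big).
\end{equation}
The right side is an unconditional probability for a sum of independent vectors in a fixed dimension. The ordinary central limit theorem gives its limit, and on a bounded interval convergence of moments implies convergence in law. This is the whole argument.

\paragraph{What is new.}
The power theorem is due to \citet{Halkiewicz2026}. The use of independent flips goes back to \citet{Hoeffding1952}, and joint normality of the observed statistic and finitely many flips appears in \citet[Theorem~1]{HGF2020}. Identity~\eqref{eq:identity} is the moment formula for conditionally independent trials, familiar from de Finetti's theorem \citep[Section~VII.4]{Feller1971}. The contribution is to use it to obtain the limiting law of the $p$-value directly (Lemma~\ref{lem:p}). This yields the power theorem in full (Theorem~\ref{thm:power}) and replaces two further asymptotic proofs in the same paper (Remarks~\ref{rem:asym} and~\ref{rem:het}). To keep the account self-contained we also prove finite-sample exactness (Theorem~\ref{thm:exact}), by a known counting argument for which we claim no novelty.

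\section{Background on weak convergence}\label{sec:background}

Apart from Slutsky's lemma and the portmanteau theorem, we use two textbook facts.

\begin{proposition}[Lyapunov's theorem; classical]\label{prop:clt}
Fix $m\ge1$. For each $n$, let $(\zeta_{nc})_c$ be finitely many independent centered random vectors in $\R^m$. If $\sum_c\E[\zeta_{nc}\zeta_{nc}']=I_m$ and $\sum_c\E\|\zeta_{nc}\|^4\to0$, then $\sum_c\zeta_{nc}\Rightarrow N(0,I_m)$.
\end{proposition}

This is the scalar theorem combined with the Cram\'er--Wold device \citep[Theorems~27.3 and~29.4]{Billingsley1995}.

\begin{proposition}[Moments on the unit interval; classical]\label{prop:mom}
If $P_n$ and $P$ are random variables in $[0,1]$ and $\E[P_n^k]\to\E[P^k]$ for every integer $k\ge1$, then $P_n\Rightarrow P$.
\end{proposition}

\begin{proof}
Every continuous function on $[0,1]$ is a uniform limit of polynomials.
\end{proof}

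\section{Size and power of the contrast test}\label{sec:test}

All probabilities are conditional on the design $(x,D)$, and the null hypothesis is $H_0:\beta=\beta_0$. We use the notation of \citet{Halkiewicz2026} and usually suppress dependence on $n$.

\begin{definition}[Contrasts and scores]\label{def:contrast}
An \emph{annihilating contrast system} consists of unit vectors $v_1,\ldots,v_C\in\R^n$, determined by the design, with pairwise disjoint supports and with $v_c'D=0$. Its loadings are $b_c:=v_c'x$ and its scores are
\begin{equation}\label{eq:score}
U_c:=v_c'(Y-x\beta_0)=b_c(\beta-\beta_0)+v_c'\varepsilon .
\end{equation}
\end{definition}

Write $\circ$ for the coordinatewise product, and let $s^1,s^2,\ldots$ be independent uniform elements of $\{\pm1\}^C$, independent of the data. For a measurable statistic $T:\R^C\to\R$, the full-enumeration and Monte Carlo $p$-values are
\begin{equation}\label{eq:p}
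\begin{aligned}
p&:=2^{-C}\,\#\big\{s\in\{\pm1\}^C: T(s\circ U)\ge T(U)\big\},\\
p_B&:=\frac{1+\#\{1\le j\le B: T(s^j\circ U)\ge T(U)\}}{1+B}.
\end{aligned}
\end{equation}
Fix $\alpha\in(0,1)$. Each test rejects when its $p$-value is at most $\alpha$.

\begin{assumption}[Symmetric blocks]\label{ass:sym}
The observations are partitioned into blocks determined by the design. The error subvectors of the blocks are independent, each has the same law as its negative, and the support of each $v_c$ is a union of blocks.
\end{assumption}

\begin{theorem}[Finite-sample exactness]\label{thm:exact}
Under $H_0$ and Assumption~\ref{ass:sym}, $\Pp(p\le\alpha)\le\alpha$ and $\Pp(p_B\le\alpha)\le\alpha$ for every $n$, $B$ and $T$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

\subsection{The limiting law of the \texorpdfstring{$p$}{p}-value}\label{sec:law}

Let $Z_0,Z_1,\ldots$ be independent standard normal variables. With $z:=z_{1-\alpha/2}$, the power curve of the two-sided $z$-test is
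\[
\pi(h):=\Pp(|h+Z_0|\ge z)=\Phi(h-z)+\Phi(-h-z).
\]

\begin{lemma}[Limit of the sign-flip $p$-value]\label{lem:p}
For each $n$, let $X_c=\mu_c+\xi_c$, $c\le C_n$, where the $\mu_c$ are constants and the $\xi_c$ are independent and centered. Suppose that
\begin{equation}\label{eq:cond}
\sum_c\mu_c\to h\in\R,\qquad \sum_c\mu_c^2\to0,\qquad
\sum_c\E[\xi_c^2]=1,\qquad \sum_c\E[\xi_c^4]\to0 .
\end{equation}
Compute \eqref{eq:p} from the vector $X$ and the statistic $T(u)=|\sum_cu_c|$, and let $B=B_n\to\infty$. Then $p$ and $p_B$ both converge in law to
\[
p_\infty:=2\Phi\big(-|h+Z_0|\big),
\]
and both rejection probabilities converge to $\pi(h)$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:p}.
\end{proof}

In words, when no term dominates the signal or the noise, the sign-flip $p$-value has the same limiting law as the $p$-value of a $z$-test.

\subsection{Local power and Pitman efficiency}\label{sec:power}

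Put $\Sigma_n:=\sum_cb_c^2$, so that $\kap=\Sigma_n/V_n$. As in \citet{Halkiewicz2026}, Pitman efficiency is measured on the scale of squared drifts. It is the limit of $(\delta_n^{\mathrm o}/\delta_n)^2$, where $\delta_n^{\mathrm o}$ and $\delta_n$ are local values of $\beta-\beta_0$ at which the oracle and the contrast test attain a common limiting power in $(\alpha,1)$.

\begin{assumption}[Homoskedastic errors]\label{ass:mom}
The errors are independent and centered, with $\E[\varepsilon_i^2]=\sigma^2>0$ and $\E[\varepsilon_i^4]\le\bar\kappa<\infty$ for all $i$ and $n$.
\end{assumption}

\begin{theorem}[Local power and Pitman efficiency]\label{thm:power}
Under Assumption~\ref{ass:mom}, take a sequence of annihilating contrast systems with $\Sigma_n>0$ and
\begin{equation*}\tag{P1}\label{eq:P1}
\max_c b_c^2/\Sigma_n\to0 .
\end{equation*}
Use the statistic $T(u)=|\sum_cb_cu_c|$, with full enumeration or with $B_n\to\infty$ sampled flips. Let $h_n\to h\in\R$.
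\begin{enumerate}[label=(\roman*)]
\item Along $\beta=\beta_0+h_n\sigma/\sqrt{\Sigma_n}$, the power of the contrast test tends to $\pi(h)$.
\item Suppose also that
\begin{equation*}\tag{P2}\label{eq:P2}
\lambda_n:=\max_i\tx_i^2/V_n\to0 .
\end{equation*}
The oracle test, with rejection region $|\tx'(Y-x\beta_0)|>z\sigma\sqrt{V_n}$, has limiting size $\alpha$, and its power along $\beta=\beta_0+h_n\sigma/\sqrt{V_n}$ tends to $\pi(h)$. If $\kap\to\kappa$, then the Pitman efficiency of the contrast test relative to the oracle is $\kappa$, and the power of the contrast test along the oracle's alternatives tends to $\pi(h\sqrt\kappa)$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:power}.
\end{proof}

\begin{remark}[Comparison of hypotheses]
Taking $h_n=h$ gives Theorem~3.11 of \citet{Halkiewicz2026}. That statement also assumes symmetric errors, $C_n\to\infty$ and $\Sigma_n\to\infty$. Symmetry is needed only to center the errors, $C_n\to\infty$ follows from \eqref{eq:P1}, and $\Sigma_n\to\infty$ serves only to make the alternatives approach $\beta_0$.
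\end{remark}

\subsection{Asymmetry, heteroskedasticity and dominant contrasts}\label{sec:ext}

Nothing in this subsection is needed for Theorem~\ref{thm:power}. The first two remarks obtain, by substitution into Lemma~\ref{lem:p}, limits that \citet{Halkiewicz2026} proves separately.

\begin{remark}[Asymmetric scores]\label{rem:asym}
Under $H_0$, suppose only that the $U_c$ are independent and centered, with $\mathcal V_n:=\sum_cb_c^2\E[U_c^2]>0$ and $\sum_cb_c^4\E[U_c^4]/\mathcal V_n^2\to0$. Then \eqref{eq:cond} holds with $\mu_c=0$ and $\xi_c=b_cU_c/\sqrt{\mathcal V_n}$, so the rejection probability tends to $\pi(0)=\alpha$. This is the asymptotic claim of Proposition~3.6 in that paper.
\end{remark}

\begin{remark}[General weights]\label{rem:het}
In Assumption~\ref{ass:mom}, let the variances differ while staying bounded above and away from zero. Use the statistic $|\sum_cw_cu_c|$ with nonrandom weights such that $M:=\sum_cw_cb_c\ne0$. Put $\omega_c^2:=\Var(v_c'\varepsilon)$ and $A:=\sum_cw_c^2\omega_c^2$. Along $\beta=\beta_0+h\sqrt A/M$,
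\[
\frac{w_cU_c}{\sqrt A}=\frac{hw_cb_c}{M}+\frac{w_c\,v_c'\varepsilon}{\sqrt A}=:\mu_c+\xi_c .
\]
The expansion \eqref{eq:fourth} below bounds $\E[(v_c'\varepsilon)^4]/\omega_c^4$ uniformly. Hence \eqref{eq:cond} holds if $\max_cw_c^2\omega_c^2/A\to0$ and $\sum_cw_c^2b_c^2/M^2\to0$, and the power tends to $\pi(h)$. This is Proposition~C.1(b) in that paper.
\end{remark}

Identity~\eqref{eq:identity} remains useful when \eqref{eq:P1} fails and the Gaussian power formula is no longer available.

\begin{proposition}[Finitely many dominant contrasts]\label{prop:dom}
Under Assumption~\ref{ass:mom}, let $a_c:=b_c/\sqrt{\Sigma_n}$ and $\beta=\beta_0+h\sigma/\sqrt{\Sigma_n}$. Suppose that, for a fixed $J$ and some $r>0$,
\[
(a_cU_c/\sigma)_{c\le J}\Rightarrow X^*,\qquad \max_{c>J}|a_c|\to0,\qquad \sum_{c>J}a_c^2\to r^2 .
\]
Then the power of either contrast test in Theorem~\ref{thm:power} tends to $\Pp(p^*\le\alpha)$, where
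\[
p^*:=\Pp\Big(\Big|\sum_{c\le J}s_cX_c^*+rZ_1\Big|\ge\Big|\sum_{c\le J}X_c^*+hr^2+rZ_0\Big|\ \Big|\ X^*,Z_0\Big)
\]
and $X^*$, $Z_0$, $Z_1$ and the uniform signs $s_1,\ldots,s_J$ are independent.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:dom}.
\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{Summary.}
Full enumeration compares the data with $2^C$ sign patterns, but the $k$th moment of its $p$-value involves only $k$ random ones. A central limit theorem in fixed dimension therefore determines the limiting power. The design enters only through the bound $\sum_cb_c^4/\Sigma_n^2\le\max_cb_c^2/\Sigma_n$.

\paragraph{Relation to existing methods.}
Our proof shares with that of \citet{Halkiewicz2026} the fourth-moment expansion \eqref{eq:fourth}, the use of Lyapunov's theorem, and the comparison with the oracle. The analysis of the randomization critical value, which is Step~2 of that proof and most of its length, is no longer needed.

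Hoeffding's criterion requires two independently flipped statistics to have independent limits with a common law; see \citet[Theorem~17.2.3]{LR2022} and \citet[Theorem~3.1]{RRS2025}. A variance calculation then shows that the randomization distribution function converges in probability. One deduces convergence of its quantiles, combines this with the limit of the observed statistic, and treats the empirical quantiles of sampled flips. The central limit calculation is the same for $k$ flips as for two. Allowing every $k$ lets \eqref{eq:identity}, polynomial approximation and one binomial variance replace all the later steps. It also applies where the criterion fails. In Proposition~\ref{prop:dom} with $J=1$, the squares of two limiting flipped statistics have covariance $\Var((X_1^*)^2)$, which is positive unless $|X_1^*|$ is constant.

\citet[Proposition~6]{HGF2020} compare a sign-flip score test with its parametric counterpart under local alternatives, letting first $n$ and then the number of flips tend to infinity. Theorem~\ref{thm:power} requires full enumeration and arbitrary sequences $B_n\to\infty$, and the moment identity supplies the passage from a fixed number of flips to these cases. \citet[Lemma~2.2]{BK2019} show that joint convergence of a statistic and its bootstrap replicates to independent copies is equivalent to consistency of the conditional law. They use the conditional independence behind \eqref{eq:identity}, together with metrics on random measures. The binomial description of a Monte Carlo test is standard \citep{Dwass1957,Jockel1986}. Reference distributions with random limits, as in Proposition~\ref{prop:dom}, are studied by \citet{CRS2017} for a fixed number of clusters and by \citet{CG2020} for the bootstrap.

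\paragraph{Open problems.}
The moment argument as given yields no rate of convergence. We do not know whether it can give a sharp bound on the gap between finite-sample power and $\pi(h)$ while remaining this short.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:exact} (Finite-sample exactness)}\label{app:exact}

\emph{Restatement.} Under $H_0$ and Assumption~\ref{ass:sym}, each $p$-value in \eqref{eq:p} is at most $\alpha$ with probability at most $\alpha$.

\begin{proof}
We use the group argument of \citet{Hoeffding1952}, in a form that also covers sampled flips \citep{HG2018,RBCT2023}. Let $s^0=(1,\ldots,1)$, and let $s^1,\ldots,s^B$ be either the other $2^C-1$ sign vectors or the Monte Carlo draws. For $0\le j\le B$ put
\[
t_j:=T(s^j\circ U),\qquad p^{(j)}:=\frac{\#\{0\le l\le B:t_l\ge t_j\}}{B+1}.
\]
In both cases the $p$-value is $p^{(0)}$.

The scores $U_c=v_c'\varepsilon$ are linear functions of disjoint sets of independent symmetric blocks, so they are independent and symmetric. Hence $s^j\circ U$ has the law of $U$ and is independent of the sign vectors. The products $s^l\circ s^j$, $l\ne j$, are again all the sign vectors other than $s^0$ in the first case, and again $B$ independent uniform draws in the second. Since $t_l=T\big((s^l\circ s^j)\circ(s^j\circ U)\big)$, each $p^{(j)}$ has the law of $p^{(0)}$.

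Let $R:=\{j:p^{(j)}\le\alpha\}$. If $R$ is nonempty, choosing $j\in R$ with the smallest $t_j$ gives $|R|\le(B+1)p^{(j)}\le(B+1)\alpha$. Therefore $\Pp(p^{(0)}\le\alpha)=\E|R|/(B+1)\le\alpha$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:p} (Limit of the sign-flip \texorpdfstring{$p$}{p}-value)}\label{app:p}

\emph{Restatement.} Under \eqref{eq:cond}, $p$ and $p_{B_n}$ converge in law to $p_\infty=2\Phi(-|h+Z_0|)$, and both rejection probabilities tend to $\pi(h)$.

\begin{proof}
Put $S_0:=\sum_cX_c$ and $S_j:=\sum_cs_c^jX_c$ for $j\ge1$.

\emph{Step 1: a fixed number of flips.} Fix $k\ge1$ and let $\tau_c:=(1,s_c^1,\ldots,s_c^k)'$, so that
\[
(S_0,\ldots,S_k)'=\sum_c\xi_c\tau_c+\sum_c\mu_c\tau_c .
\]
The vectors $\xi_c\tau_c$ are independent and centered. Since $\E[\tau_c\tau_c']=I_{k+1}$, their covariances sum to $I_{k+1}$, and $\sum_c\E\|\xi_c\tau_c\|^4=(k+1)^2\sum_c\E[\xi_c^4]\to0$. In the second sum, the first coordinate tends to $h$ and every other coordinate has mean square $\sum_c\mu_c^2\to0$. By Proposition~\ref{prop:clt} and Slutsky's lemma,
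\begin{equation}\label{eq:joint}
(S_0,S_1,\ldots,S_k)\Rightarrow(h+Z_0,Z_1,\ldots,Z_k).
\end{equation}

\emph{Step 2: moments.} Given $X$, the events $\{|S_j|\ge|S_0|\}$, $j\ge1$, are independent with probability $p$. Given $Z_0$, the events $\{|Z_j|\ge|h+Z_0|\}$, $j\ge1$, are independent with probability $p_\infty$. Ties have probability zero under the limit law in \eqref{eq:joint}, so
\[
\E[p^k]=\Pp\Big(\min_{1\le j\le k}|S_j|\ge|S_0|\Big)
\longrightarrow\Pp\Big(\min_{1\le j\le k}|Z_j|\ge|h+Z_0|\Big)=\E[p_\infty^k].
\]
Proposition~\ref{prop:mom} gives $p\Rightarrow p_\infty$. Given $X$, the count in $p_B$ is binomial with parameters $B$ and $p$, whence
\[
\E\big[(p_B-p)^2\mid X\big]=\frac{Bp(1-p)+(1-p)^2}{(B+1)^2}\le\frac1{B+1}.
\]
Thus $p_{B_n}\Rightarrow p_\infty$ too. Since $p_\infty$ has no atoms, both rejection probabilities tend to $\Pp(p_\infty\le\alpha)=\Pp(|h+Z_0|\ge z)=\pi(h)$.
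\end{proof}

\subsection{Proof of Theorem~\ref{thm:power} (Local power and Pitman efficiency)}\label{app:power}

\emph{Restatement.} Under Assumption~\ref{ass:mom} and \eqref{eq:P1}, the contrast test has limiting power $\pi(h)$ at drift $h_n\sigma/\sqrt{\Sigma_n}$. Under \eqref{eq:P2}, the oracle has that limiting power at drift $h_n\sigma/\sqrt{V_n}$. If $\kap\to\kappa$, the relative efficiency is $\kappa$, and the contrast test has limiting power $\pi(h\sqrt\kappa)$ at the oracle's drift.

\begin{proof}
Put $K:=\bar\kappa/\sigma^4+3$. For a unit vector $v$, independence and centering give
\begin{equation}\label{eq:fourth}
\E[(v'\varepsilon)^4]=\sum_iv_i^4\,\E[\varepsilon_i^4]+3\sum_{i\ne j}v_i^2v_j^2\,\E[\varepsilon_i^2]\,\E[\varepsilon_j^2]\le K\sigma^4 .
\end{equation}

(i) Let $a_c:=b_c/\sqrt{\Sigma_n}$. Then $\sum_ca_c^2=1$, and $\sum_ca_c^4\le\max_ca_c^2\to0$ by \eqref{eq:P1}. Rescaling the statistic does not change the $p$-values, so they are those of Lemma~\ref{lem:p} for $X_c:=a_cU_c/\sigma$. By \eqref{eq:score},
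\[
X_c=h_na_c^2+a_c\,v_c'\varepsilon/\sigma=:\mu_c+\xi_c .
\]
The $\xi_c$ are centered, and they are independent because the supports are disjoint. Moreover,
\[
\sum_c\mu_c=h_n,\quad \sum_c\mu_c^2=h_n^2\sum_ca_c^4,\quad
\sum_c\E[\xi_c^2]=1,\quad \sum_c\E[\xi_c^4]\le K\sum_ca_c^4 .
\]
So \eqref{eq:cond} holds, and the power tends to $\pi(h)$.

(ii) Since $\tx'D=0$ and $\tx'x=V_n$, along the oracle's alternatives
\[
\frac{\tx'(Y-x\beta_0)}{\sigma\sqrt{V_n}}=h_n+\sum_i\frac{\tx_i\varepsilon_i}{\sigma\sqrt{V_n}} .
\]
The variances of the summands add to $1$, and their fourth moments add to at most $K\lambda_n\to0$. By Proposition~\ref{prop:clt} the limit law is $N(h,1)$. The limiting power is therefore $\pi(h)$, and the limiting size is $\pi(0)=\alpha$.

The function $\pi$ is even, and $\pi'(h)=\Phi'(h-z)-\Phi'(h+z)>0$ for $h>0$. Take drifts $\delta_n=h_n\sigma/\sqrt{\Sigma_n}$ and $\delta_n^{\mathrm o}=g_n\sigma/\sqrt{V_n}$ with $g_n\to g$. They give the two tests a common limiting power above $\alpha$ exactly when $|g|=|h|>0$, and then
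\[
(\delta_n^{\mathrm o}/\delta_n)^2=(g_n/h_n)^2\,\kap\longrightarrow\kappa .
\]
Finally, part (i) with $h_n\sqrt{\kap}$ in place of $h_n$ gives the limit $\pi(h\sqrt\kappa)$, including when $\kappa=0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dom} (Finitely many dominant contrasts)}\label{app:dom}

\emph{Restatement.} With $J$ dominant contrasts and a diffuse remainder of limiting share $r^2>0$, the power tends to $\Pp(p^*\le\alpha)$.

\begin{proof}
Let $X_c:=a_cU_c/\sigma$ and $r_n:=(\sum_{c>J}a_c^2)^{1/2}$. By the calculation in Appendix~\ref{app:power}, the array $(X_c/r_n)_{c>J}$ satisfies \eqref{eq:cond} with $hr$ in place of $h$. It is independent of $(X_c)_{c\le J}$, so \eqref{eq:joint} gives
\[
(S_0,\ldots,S_k)'\Rightarrow\sum_{c\le J}X_c^*\tau_c+(hr^2+rZ_0,\,rZ_1,\ldots,rZ_k)' ,
\]
with $X^*$, the signs and the normal variables independent. This limit has a density because $r>0$, so ties have probability zero. Given $(X^*,Z_0)$, its last $k$ coordinates are independent, and each is at least as large as the first in absolute value with probability $p^*$. Step~2 of Appendix~\ref{app:p} now gives $p\Rightarrow p^*$ and $p_{B_n}\Rightarrow p^*$. Given $X^*$, the variable $p^*$ is a strictly decreasing function of $|\sum_{c\le J}X_c^*+hr^2+rZ_0|$, which has no atoms. Hence $\Pp(p^*=\alpha)=0$, and the rejection probabilities converge as claimed.
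\end{proof}

\end{document}
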